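\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Rl{\mathbb{R}}
\def\Gn{\mathbb{G}_n}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\mZ{\mathcal{Z}}
\def\mA{\mathcal{A}}
\def\mL{\mathcal{L}}
\def\mU{\mathcal{U}}
\def\mN{\mathcal{N}}
\def\Risk{{\rm Risk}}
\def\VAR{{\rm VAR}}
\def\COV{{\rm COV}}
\def\tr{{\rm tr}\,}
\def\tht{\theta_\star}
\def\eps{\varepsilon}
\def\op{o_{\rm p}}
\def\Op{O_{\rm p}}
\def\tod{\to_{\rm d}}

\title{The local minimax risk of Monte Carlo likelihood estimation and its attainment by a swap chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider correctly specified regular models with covariates and intractable norming constants. There are $n$ observations and a budget of $m$ Monte Carlo draws, with $m/n\to\tau\in(0,\infty)$. We find the exact local asymptotic minimax risk of procedures that have access to the dominating measure only through simulation. The draws may be chosen adaptively and may be Gibbs updates. The bound is attained with independent draws from one instrumental distribution, by an estimator that swaps responses among the observations and the draws. Given a $\sqrt n$-consistent starting value and a nonsingular information matrix, this estimator is asymptotically normal without any condition on importance weights, also when the draws form a reversible, geometrically ergodic Markov chain. It needs a nearly linear number of density evaluations. With independent draws it is asymptotically never worse than Monte Carlo maximum likelihood. In exponential families the starting value can be computed from the samples, and so can an asymptotically optimal instrumental distribution whenever simulation is needed at all.
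\end{abstract}

\section{Introduction}\label{sec:intro}

Markov random fields and many other regression models specify the conditional density of a response only up to a norming constant. The likelihood is then unavailable, and simulation is the usual remedy. Examples are Monte Carlo maximum likelihood (MCML) \cite{GT,Geyer}, stochastic approximation \cite{Younes}, contrastive divergence \cite{Hinton} and noise-contrastive estimation \cite{GH}.

The first limit theorems for MCML keep the data fixed \cite{GT,Geyer}. Later work lets the number $n$ of observations and the number $m$ of draws grow together \cite{Cappe,SG,MNPRa}. Miasojedow, Niemiro and Rejchel \cite{MNR} treat the case in which one Markov chain serves all the covariates. They assume a second moment condition and uniform convergence of importance sampling averages. For a correctly specified model their asymptotic covariance is
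\begin{equation}\label{mcml}
V^{-1}\Big(\frac Vn+\frac Wm\Big)V^{-1},
\end{equation}
where $V$ is the Fisher information and $W$ comes from the simulation. They also point out that other recipes, such as a separate sample for each observation, can be more accurate at a higher cost. This raises a question that the analysis of a single estimator cannot answer. What is the best accuracy that $n$ observations and $m$ draws allow?

Parts of the answer are known. Kong et al.\ \cite{Kong} gave such questions a precise meaning by treating the dominating measure as unknown. For finitely many fixed sampling distributions, this leads to the theory of biased sampling \cite{Gilbert,Tan}. Without covariates and with independent draws, noise-contrastive estimation has a smaller asymptotic variance than MCML \cite{RC}. Versions with covariates appear in \cite{BC,MC}. The best instrumental distribution is known for the MCML estimator \cite{MNPRb}, and for noise-contrastive estimation in limiting regimes of $m/n$ \cite{Chehab}. Each of these results fixes either the estimator or the way of simulating.

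We optimize over both. Let $s$ be the score and let $m/n\to\tau\in(0,\infty)$. In a correctly specified regular model, the local minimax value of $n\Ex|\hat\theta-\theta|^2$ is asymptotically
\begin{equation}\label{R}
R=\min\Big\{\Ex|u|^2+\frac1\tau\big(\Ex\,|\Ex(u|Y)|\big)^2:\quad \Ex(u|X)=0,\ \ \Ex us^T=I\Big\},
\end{equation}
where $u=u(X,Y)$ ranges over square integrable vector functions. The competitors are all adaptive simulation schemes in the sense of Section \ref{subsec:schemes}. One common sample of independent draws is enough to reach $R$. The estimator that reaches it uses $O(Kn)$ density evaluations, where $K\to\infty$ arbitrarily slowly, whereas one evaluation of the MCML criterion uses $nm$. It requires a $\sqrt n$-consistent starting value, which we construct in exponential families. Its asymptotic normality needs no assumption on importance weights and extends to the Markov chains of \cite{MNR}.

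The estimator pools the observed and simulated responses, and runs a chain that swaps them, started from the observed assignment. Its ingredients have a history. Conditioning on the unordered responses goes back to Kalbfleisch \cite{Kalb}, and pairwise and semiparametric versions are studied in \cite{LQ,Chen}. Swap chains for this conditional law are used in \cite{Berrett,SY}, and \cite{SY} proves consistency of the conditional likelihood estimator. Averages under that law are expanded in \cite{HLP}, assuming square integrability and a spectral gap. Starting a chain at the data is the idea of \cite{Hinton}. The new point in our analysis is that the swap chain need not mix. The drifts of its linear statistics form a dense subset of the orthogonal complement of the nuisance scores. As a result, any diverging number of sweeps produces the efficient score.

Unlike \cite{MNR}, we do not treat misspecified models or missing data. The model is fixed as $n$ grows. The lower bound does not cover methods that use the dominating measure analytically, such as pseudolikelihood \cite{Besag} or the estimators of \cite{Uehara}.

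Section \ref{sec:model} defines the model, the simulation schemes and the estimator. Section \ref{sec:main} contains the theorems and examples, and Section \ref{sec:proofs} the proofs.

\section{Description of the model and the methods}\label{sec:model}

\subsection{Models with intractable constants}

Let $\mX,\mY$ be standard Borel spaces, $\mu$ a $\sigma$-finite measure on $\mY$ and $\Theta\subset\Rl^d$ an open set. The response has the conditional $\mu$-density
\[
p(y|x,\theta)=\frac{f(y|x,\theta)}{C(x,\theta)},\qquad C(x,\theta)=\int f(y|x,\theta)\,\mu(dy)<\infty .
\]
The observations $(X_i,Y_i)$, $i\le n$, are i.i.d., with $X_i\sim\gamma$. Their law is $P_\theta$ and their score is $s_\theta=\nabla\log p(y|x,\theta)$. The true parameter is $\tht$. The symbols $P$, $\Ex$ and $s$ refer to $\tht$, and so does the marginal density $p_Y$ of $Y$. The norm $|\cdot|$ is Euclidean.

\medskip\noindent{\bf Assumption A.} The function $f$ is positive and continuously differentiable in $\theta$. There is a neighbourhood $U$ of $\tht$ such that $\int\sup_{\theta\in U}|\nabla f(y|x,\theta)|\,\mu(dy)<\infty$ for every $x$. The matrix $V(\theta)=\Ex_\theta s_\theta s_\theta^T$ is finite and continuous on $U$, and $V=V(\tht)$ is positive definite.

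\medskip
This assumption is in force throughout. It implies that $\Ex_\theta(s_\theta|X)=0$ and that $\sqrt{p}$ and $s_\theta\sqrt{p}$ are continuous in $\theta$ as elements of $L^2(\gamma\otimes\mu)$. It also implies differentiability in quadratic mean \cite[Lemma 7.6]{vdV}. We call the model an \emph{exponential family} if $f(y|x,\theta)=\exp(\theta^TT(x,y))$.

\subsection{Simulation schemes}\label{subsec:schemes}

Suppose that $f$ and the instrumental density are multiplied by the same factor $e^{b(y)}$. The MCML formula does not change, because the factor cancels from the importance weights. Only the laws of the data and of the draws change. In the spirit of \cite{Kong}, we take this property as the definition of a simulation method.

For a bounded measurable $b$ on $\mY$, let $P_{\theta,b}$ be the law of an observation when $\mu$ is replaced by $e^b\mu$. A \emph{scheme with $m$ draws} works as follows. At step $k=1,\dots,m$ it \emph{requests} a probability measure $H_k$ on $\mY$. The request may depend measurably on the data, on the earlier draws and on an independent random seed. The scheme receives
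\[
Y^k\sim \frac{e^{b(y)}H_k(dy)}{\int e^b\,dH_k}.
\]
At the end it reports an estimate $\hat\theta$, which is any measurable function of the data, the draws and the seed.

The request $H_k\propto f(\cdot|x,\theta')\mu$ returns an exact draw from the model at $(x,\theta')$. Requesting the conditional law of a block of coordinates returns a Gibbs update, and a two-point request returns a Barker update. So the definition includes MCML with common, separate or adaptive samples, stochastic approximation and contrastive divergence, whenever they are driven by such draws. Each update counts as one draw. Evaluating $b$, or observing a Metropolis acceptance decision, is not a request.

For $M>0$ let $\mathcal B_n(M)$ be the set of pairs $(\theta,b)$ with $|\theta-\tht|\le M/\sqrt n$ and $\sup|b|\le M/\sqrt n$. The local asymptotic risk of a sequence of schemes is
\[
\Risk=\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{(\theta,b)\in\mathcal B_n(M)}\Ex_{\theta,b}\min\big(n|\hat\theta-\theta|^2,\,M^2\big).
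\]
In the lower bound a scheme is allowed to know $\mu$, $\gamma$ and $\tht$, but not $(\theta,b)$.

\subsection{The swap estimator}\label{subsec:swap}

Let $Y^1,\dots,Y^m$ be draws from a law $H$ with $\mu$-density $h$. The density may vanish on part of $\mY$. Give each draw an artificial covariate $*$, and put $f(y|*,\theta)=h(y)$ and $\nabla\log f(y|*,\theta)=s_\theta(*,y)=0$. We then have $n+m$ \emph{units} $(X_i,Y_i)$ and $(*,Y^k)$ in $\mZ=(\mX\cup\{*\})\times\mY$.

For $z=(x,y)$ and $z'=(x',y')$ write $\bar z=(x,y')$, $\bar z'=(x',y)$ and $f(z)=f(y|x,\theta)$. Define
\begin{equation}\label{beta}
\beta(z,z')=\frac{f(\bar z)f(\bar z')}{f(z)f(z')+f(\bar z)f(\bar z')},\qquad 0/0=0 .
\end{equation}
Factors that depend only on $x$ or only on $y$ cancel from \eqref{beta}. In particular, no norming constant is needed.

One step of the \emph{swap chain} chooses two distinct units uniformly at random and exchanges their responses with probability $\beta$. Start the chain from the original units and let $Z_i^l$ be unit $i$ after $l$ steps. For an integer $K$ put
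\begin{equation}\label{S}
S(\theta)=\sum_i\nabla\log f(Z_i^0)-\frac1{Kn}\sum_{l=0}^{Kn-1}\sum_i\nabla\log f(Z_i^l).
\end{equation}
Each step changes at most two terms of the inner sum.

Dependent draws call for one modification. Split both samples into $g$ groups according to the index modulo $g$. Compute \eqref{S} separately in each group, with $n$ replaced by the number of observations in the group, and let $S(\theta)$ be the sum of the results. No draw is discarded. For independent draws one can take $g=1$.

Finally, let $\tilde\theta$ be a preliminary estimate, rounded to the grid $n^{-1/2}\mathbb Z^d$. Let $e_1,\dots,e_d$ be the standard basis and let $\hat J$ be the matrix with columns $n^{-1/2}[S(\tilde\theta)-S(\tilde\theta+e_j/\sqrt n)]$. The \emph{swap estimator} is
\[
\hat\theta=\tilde\theta+\frac1n\hat J^{-1}S(\tilde\theta).
\]
If this expression is undefined, we put $\hat\theta=\tilde\theta$. The computation takes $(d+1)Kn$ steps.

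\section{Main results}\label{sec:main}

Let $\mU$ be the set of functions $u\in L^2(P)^d$ that satisfy the constraints in \eqref{R}, and write $\bar u(y)=\Ex(u|Y=y)$. The set $\mU$ is closed and affine, and it contains $V^{-1}s$. The criterion in \eqref{R} is continuous, strictly convex and coercive. Hence it has a unique minimizer $u_\star$. Put $c=\Ex|\bar u_\star(Y)|$.

For a given $H$, define the measure $Q=P+\tau\,\delta_*\otimes H$ on $\mZ$. Call a function on $\mZ$ \emph{additive} if it has the form $k(x)+a(y)$. Let $\mL$ be the closure in $L^2(Q)$ of the bounded additive functions. Let $r$ be the coordinatewise projection of $s$ on $\mL^\perp$, and set
\[
J=\int rr^T\,dQ,\qquad r_*(y)=r(*,y).
\]
If $\tau=0$, we take $r_*=0$. Equivalently, for $v\in\Rl^d$,
\begin{equation}\label{J}
v^TJv=\inf_{a\ {\rm bounded}}\Big\{\Ex\,\VAR\big(v^Ts-a(Y)\,\big|\,X\big)+\tau\,\VAR_H\,a\Big\}.
\end{equation}

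\begin{thm}\label{lower}
Let $m/n\to\tau\in(0,\infty)$. Every sequence of schemes satisfies $\Risk\ge R$. If all requests equal a fixed $H$ for which $J$ is positive definite, then $\Risk\ge\tr J^{-1}$.
\end{thm}

\begin{thm}\label{upper}
Consider the swap estimator under these conditions:
\begin{enumerate}
\item $m/n\to\tau\in[0,\infty)$, $K\to\infty$ and $g/n\to0$;
\item $J$ is positive definite;
\item $\sqrt n(\tilde\theta-\tht)=\Op(1)$ under $(\tht,0)$.
\end{enumerate}

\noindent{\rm(a)} Let $(Y^k)$ be a reversible, geometrically ergodic Markov chain with stationary law $H$, independent of the data. Let its initial law be absolutely continuous with respect to $H$, and let $g/\log n\to\infty$. Then
\[
\sqrt n(\hat\theta-\tht)=\frac{J^{-1}}{\sqrt n}\Big[\sum_{i=1}^nr(X_i,Y_i)+\sum_{k=1}^mr_*(Y^k)\Big]+\op(1)
\tod\mN\big(0,\,J^{-1}(J+\tau\Gamma)J^{-1}\big),
\]
where $\Gamma=2\sum_{k\ge2}\COV\big(r_*(Y^1),r_*(Y^k)\big)$ is computed for the stationary chain.

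\smallskip\noindent{\rm(b)} Let all $m$ requests equal $H_n\ll\mu$, where $H_n\to H$ in total variation, and use the density of $H_n$ in \eqref{beta}. Then, for every $M$ and under every sequence $(\theta_n,b_n)\in\mathcal B_n(M)$,
\[
\sqrt n(\hat\theta-\theta_n)\tod\mN(0,J^{-1}).
\]
In particular, $\Risk=\tr J^{-1}$.

\smallskip\noindent{\rm(c)} In an exponential family, Condition 3 need not be assumed. In both settings it holds for a logistic regression estimate computed from disjoint pairs of units.
\end{thm}

\begin{thm}\label{attain}
Let $m/n\to\tau\in(0,\infty)$.

\smallskip\noindent{\rm(a)} Suppose that $u\in\mU$ and $p_Y\bar u=hv$ for some $v\in L^2(H)^d$. Then $J$ is positive definite and
\begin{equation}\label{dual}
J^{-1}\preceq\Ex uu^T+\frac1\tau\int vv^T\,dH .
\end{equation}

\noindent{\rm(b)} If $c>0$, let $H_\star$ have the density $h_\star=p_Y|\bar u_\star|/c$. If $c=0$, let $H_\star\ll\mu$ be arbitrary. For $H=H_\star$ we have $\tr J^{-1}=R$. Thus the smallest risk of a sequence of schemes is exactly $R$.

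\smallskip\noindent{\rm(c)} In an exponential family there is one sequence of schemes with $\Risk=R$ for all $\tht$, $\gamma$ and $\mu$ that satisfy Assumption A and $\Ex(s|Y)\ne0$. Its requests have the form $w\mu/\int w\,d\mu$. The functions $w$ and the estimate are computed without knowledge of $\tht$, $\gamma$ or $\mu$.
\end{thm}

We first compare these results with \eqref{mcml}. Take independent draws with $h>0$ and put $u=V^{-1}s$ in \eqref{dual}. Then $v=V^{-1}\bar\Psi$, where $\bar\Psi(y)=\int\nabla p(y|x,\tht)\gamma(dx)/h(y)$ is the function whose covariance is $W$. Whenever $W$ is finite, we obtain
\[
J^{-1}\preceq V^{-1}(V+W/\tau)V^{-1}.
\]
So the swap estimator is asymptotically at least as accurate as MCML based on the same independent draws. For dependent draws we do not claim such an ordering. There the covariance in Theorem \ref{upper}(a) is at most $\frac{1+\rho}{1-\rho}J^{-1}$, where $1-\rho$ is the absolute spectral gap.

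Next, $\Ex|u|^2\ge\tr V^{-1}$ on $\mU$, with equality only for $u=V^{-1}s$. Hence $R>\tr V^{-1}$ unless $\Ex(s|Y)=0$. Apart from that case, no scheme with $m=O(n)$ draws matches exact maximum likelihood. If $\Ex(s|Y)=0$, then $J=V$, and the swap estimator matches it even with $m=0$.

Theorem \ref{upper} has no counterpart of Conditions 5 and 7 of \cite[Theorem 1]{MNR}, which restrict the importance weights. Its Condition 2 is one of identifiability. By Lemma \ref{structure} below, it fails only if $v^Ts$ is additive $Q$-a.e.\ for some $v\ne0$. This cannot happen if $\tau>0$ and $h>0$. Indeed, $s(*,\cdot)=0$ would then force $v^Ts$ to be a function of $x$ alone, and hence zero.

\begin{exam}
In the autologistic model of \cite{MNR}, the response is a binary vector and $T(x,y)$ consists of the products $y(i)y(j)$, $i\le j$, and $y(i)x(j)$. Assumption A holds if $\Ex|X|^2<\infty$ and $V$ is nonsingular. Theorem \ref{upper} applies to the random-scan Gibbs sampler for any positive $h$ and any $\tau>0$. The first coordinate $T_1=y(1)$ does not involve $x$, so $\Ex s_1Y(1)=V_{11}>0$. Therefore $\Ex(s|Y)\ne0$, and Theorem \ref{attain}(c) applies as well.
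\end{exam}

The next two models are tractable, which makes the gains explicit.

\begin{exam}
Suppose that there are no covariates, $d=1$, and $s$ has a symmetric law. Let $\kappa>0$ solve $\Ex(|s|-\kappa)_+=\tau\kappa$. The optimality conditions \eqref{kkt} below are satisfied by a multiple of ${\rm sign}(s)(|s|-\kappa)_+$. Hence
\[
h_\star\propto(|s|-\kappa)_+\,p_Y,\qquad 1/R=\Ex\,|s|(|s|-\kappa)_+ .
\]
The optimal scheme simulates only in the tails. For a standard normal score, $R=1/P(|s|>\kappa)$, and so
\[
R\sim\frac1{2\tau\log(1/\tau)}\qquad(\tau\to0).
\]
With independent draws, $n$ times \eqref{mcml} is at least $1+2/(\pi\tau)$ for every $h$. The gain over the best such MCML estimator is therefore unbounded.
\end{exam}

\begin{exam}
Let $\gamma=\mu=H=\mN(0,1)$ and $f(y|x,\theta)=e^{\theta xy}$, so that $Y|X\sim\mN(\theta X,1)$. For $|\tht|\ge1$ we have $W=\infty$, and \eqref{mcml} does not apply. On the other hand, the projection of $XY$ on the additive functions in $L^2(P)$ lies in the span of $1,X^2,Y^2$. The residual variance is $1/(1+2\tht^2)$. By \eqref{J}, $J^{-1}\le1+2\tht^2$ for every $\tau\ge0$.
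\end{exam}

\section{Proofs}\label{sec:proofs}

The analysis of the swap estimator rests on two lemmas. We state them now and prove them after the theorems.

Let $\lambda=(\gamma+\delta_*)\otimes\mu$. Call a finite measure $Q$ on $\mZ$ \emph{admissible} if it has a $\lambda$-density $F$ that is positive on $\mX\times\mY$. For such $Q$, define $\mL$ as before, and define $\beta$ by \eqref{beta} with $F$ in place of $f$. For the measures used below, this is the acceptance probability of the swap chain. Put $\nu=\beta\cdot(Q\otimes Q)$ and
\[
D\phi(z,z')=\phi(z)+\phi(z')-\phi(\bar z)-\phi(\bar z'),\qquad
\mA_Q\phi(z)=\int\beta(z,z')D\phi(z,z')\,Q(dz').
\]
The function $\mA_Q\phi$ is bounded if $\phi$ is. The norm of $L^2(Q)$ is denoted by $\|\cdot\|_Q$.

\begin{lem}\label{structure}
Let $Q$ be admissible.

\noindent{\rm(a)} The map $D:L^2(Q)\to L^2(\nu)$ has norm at most $4Q(\mZ)^{1/2}$, and its kernel is $\mL$. For bounded $\phi$ and $\psi\in L^2(Q)$,
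\begin{equation}\label{form}
\int\psi\,\mA_Q\phi\,dQ=\frac14\int D\psi\,D\phi\,d\nu .
\end{equation}
The functions $\mA_Q\phi$ with bounded $\phi$ form a dense subspace of $\mL^\perp$.

\noindent{\rm(b)} If admissible measures $Q_n$ converge to $Q$ in total variation, then $\|\mA_{Q_n}\phi-\mA_Q\phi\|_{Q_n}\to0$ for every bounded $\phi$.
\end{lem}

For a function $\chi$ on $\mZ$, let $\Gn\chi$ be $n^{-1/2}\sum_i\chi(Z_i^0)$ minus its mean under the law being considered. The sum runs over all $n+m$ units. We write $\|\cdot\|_2$ for the root mean square of a random vector.

\begin{lem}\label{chain}
Consider any sequence of problems with $g=1$ in which $n\to\infty$, $m/n\to\tau\in[0,\infty)$, $K\to\infty$, $\theta_n\to\tht$, $\sup|b_n|\to0$, and $H_n\ll\mu$ converges to $H$ in total variation. Let the observations have the law $P_{\theta_n,b_n}$, and let all requests equal $H_n$. Then $S(\theta_n)$ has mean zero, and for every bounded $\chi:\mZ\to\Rl^d$,
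\[
\limsup\big\|n^{-1/2}S(\theta_n)-\Gn\chi\big\|_2\le\|r-\chi\|_Q .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{lower}]
We construct a $d$-dimensional submodel that is least favourable for all schemes at once. Then we use the van Trees argument \cite{GL}.

\emph{Step 1: the submodel.} The functional $u\mapsto\Ex|\bar u|$ is the support function of the closed convex set $\{\sigma(Y):|\sigma|\le1\}\subset L^2(P)^d$. Its subgradients at $u$ are the members of this set with $\sigma^T\bar u=|\bar u|$. A point of $\mU$ minimizes the criterion in \eqref{R} if and only if some subgradient of the criterion is normal to $\mU$. The normal vectors are the functions $\Lambda^Ts+k(X)$, where $\Lambda$ is a $d\times d$ matrix. Thus $u_\star$ is characterized within $\mU$ by
\begin{equation}\label{kkt}
u_\star=\Lambda^Ts+a(Y)-k(X),\qquad |a|\le\frac c\tau,\qquad a^T\bar u_\star=-\frac c\tau|\bar u_\star|,
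\end{equation}
where $a=-c\sigma/\tau$ and $k(x)=\Ex(a(Y)|X=x)$. Choose a version of $a$ that obeys the bound everywhere. The inner product of the first equation with $u_\star$ gives $\Ex|u_\star|^2=\tr\Lambda-c^2/\tau$. Hence
\begin{equation}\label{saddle}
\tr\Lambda=R=\Ex|u_\star|^2+c^2/\tau .
\end{equation}
Fix $L>0$. For $t\in[-L,L]^d$ put $\theta=\tht+\Lambda t/\sqrt n$ and $b=t^Ta/\sqrt n$.

\emph{Step 2: the information.} With respect to the law at $t=0$, the data, the draws and the seed have the density
\[
\ell_t=\prod_{i=1}^n\frac{dP_{\theta,b}}{dP}(X_i,Y_i)\ \prod_{k=1}^m\frac{e^{b(Y^k)}}{\int e^b\,dH_k}.
\]
It is continuously differentiable in $t$, and $\nabla_t\log\ell_t$ is a sum of martingale differences. An observation contributes $n^{-1/2}(\Lambda^Ts_\theta+a)$, centred given its covariate. A draw contributes $n^{-1/2}a(Y^k)$, centred given the past. Therefore, uniformly in $t$,
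\begin{equation}\label{info}
\Ex_{\theta,b}|\nabla_t\log\ell_t|^2\le e^{2\sup|b|}\,\Ex_\theta|\Lambda^Ts_\theta+a(Y)-k(X)|^2+\frac mn\sup|a|^2\le R+o(1).
\end{equation}
The last inequality follows from \eqref{kkt}, \eqref{saddle} and the $L^2$-continuity noted after Assumption A.

\emph{Step 3: the Bayes risk.} Give $t$ the prior density $q(t)=\prod_jL^{-1}\cos^2(\pi t_j/2L)$. Then $\int|\nabla q|^2/q=d\pi^2/L^2$. Let $\hat\delta$ be the projection of $\sqrt n(\hat\theta-\tht)$ on the compact convex set $\Lambda[-L,L]^d$. Integration by parts in $t$ shows that
\[
(\hat\delta-\Lambda t)^T\,\nabla_t\log(q\ell_t)
\]
has mean $\tr\Lambda$ under the joint law of $t$ and the sample. The two scores $\nabla\log q$ and $\nabla_t\log\ell_t$ are orthogonal. By the Cauchy--Schwarz inequality, the Bayes risk of $\hat\delta$ is at least
\[
\frac{(\tr\Lambda)^2}{R+o(1)+d\pi^2/L^2}.
\]
For large $M$, the submodel lies in $\mathcal B_n(M)$ and $|\hat\delta-\Lambda t|^2\le\min(n|\hat\theta-\theta|^2,M^2)$. Letting $n\to\infty$ and then $L\to\infty$ gives $\Risk\ge R$.

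If all requests equal $H$, take $\Lambda=J^{-1}$ instead. Choose bounded $a$ on $\mY$ and $k$ on $\mX\cup\{*\}$ so that $\zeta=J^{-1}s+a-k$ is close to $J^{-1}r$ in $L^2(Q)$. The contribution of the draws to \eqref{info} is now at most $\tau\int|a-k(*)|^2dH+o(1)$. So the whole information is at most $\|\zeta\|_Q^2+o(1)$. Since $\|\zeta\|_Q^2$ can be made arbitrarily close to $\tr J^{-1}=\tr\Lambda$, Step 3 gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
In (a) we may assume that the chain is stationary. Absolute continuity of the initial law preserves $\op(1)$ and $\Op(1)$ statements. It also preserves the central limit theorem, because the law of the shifted chain converges in total variation to the stationary one. Condition 3 will be used only at the end of Step 2, under the actual initial law. We let the same random numbers, independent across groups, drive the swap chains for all $\theta$.

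\emph{Step 1: adding the groups.} Let $(\theta_n,b_n)\in\mathcal B_n(M)$, with $b_n=0$ in case (a). Let $\chi$ be bounded, with $\|r-\chi\|_Q\le\eps$. We claim that under $(\theta_n,b_n)$, for every $\delta>0$,
\begin{equation}\label{approx}
\limsup_n\Pr\big(|n^{-1/2}S(\theta_n)-\Gn\chi|>\delta\big)\le d\,\frac{1+\rho}{1-\rho}\,\frac{\eps^2}{\delta^2},
\end{equation}
where $\rho=0$ in case (b).

Fix a coordinate, and let $\xi_j$ be the contribution of group $j$ to $S(\theta_n)-\sqrt n\,\Gn\chi$. The groups have $n/g+O(1)$ observations and $m/g+O(1)$ draws. If the draws in a group are independent, Lemma \ref{chain} shows that $\xi_j$ has mean zero and second moment at most
\[
\sigma^2=(\eps^2+o(1))\,n/g .
\]
This is uniform in $j$, because the lemma holds along every sequence. In case (b) the groups are independent, and \eqref{approx} follows.

In case (a) we use three known facts.
\begin{itemize}
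\item The transition operator has norm $\rho<1$ on the centred functions in $L^2(H)$ \cite{RR}. So $Y^k$ and $Y^{k+l}$ have maximal correlation at most $\rho^l$.
\item The mean total variation distance $\delta_l$ between $H$ and the law of $Y^{1+l}$ given $Y^1$ decays geometrically \cite{NT}.
\item For independent pairs $(A_i,B_i)$, the maximal correlation of the vectors $(A_i)$ and $(B_i)$ is the largest of the maximal correlations of the pairs \cite{Wits}.
\end{itemize}
Take two groups $j,j'$ at cyclic distance $l\le g/2$. Their draws form pairs $(Y^k,Y^{k+l})$, with possibly a single draw at either end. Consecutive pairs are at least $g/2$ steps apart. Making the pairs independent changes their joint law by at most $\eta=m\delta_{\lceil g/2\rceil}$ in total variation, and $\eta$ tends to zero faster than any power of $n$. Under the modified law each group has independent draws. The two groups, including their data and random numbers, then have maximal correlation at most $\rho^l$.

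Let $\tilde\xi_j$ be $\xi_j$ clipped to $[-n,n]$. Under the modified law its mean is at most $\sigma^2/n$ in absolute value. Hence, under the true law and also for $j=j'$,
\[
|\Ex\,\tilde\xi_j\tilde\xi_{j'}|\le\rho^l\sigma^2+(\sigma^2/n)^2+2n^2\eta .
\]
Summing over $j$ and $j'$ gives
\[
\limsup_n\frac1n\,\Ex\Big(\sum_j\tilde\xi_j\Big)^2\le\frac{1+\rho}{1-\rho}\,\eps^2 .
\]
The probability that some $\xi_j$ is clipped is at most $g(\sigma^2/n^2+\eta)\to0$. This proves \eqref{approx}.

\emph{Step 2: linearity in $\theta$.} Let $b_n=0$ and $\theta_n=\tht+t_n/\sqrt n$, with $t_n$ bounded and nonrandom. By differentiability in quadratic mean, the laws under $\theta_n$ and $\tht$ are mutually contiguous. Moreover, the two centrings of $\Gn\chi$ differ by
\[
\sqrt n\,(\Ex_{\theta_n}\chi-\Ex\chi)=(\Ex\chi s^T)\,t_n+o(1).
\]
Since $s(*,\cdot)=0$ and $\int rs^TdQ=J$, we have $\Ex\chi s^T=J+O(\eps)$. So \eqref{approx} and contiguity give, under $\tht$ and for every $\delta>0$,
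\begin{equation}\label{lin0}
\lim_{\eps\to0}\ \limsup_n\ \Pr\big(|n^{-1/2}S(\theta_n)-\Gn\chi+Jt_n|>\delta\big)=0 .
\end{equation}
Subtracting the same relation for $t_n=0$ removes $\chi$:
\begin{equation}\label{lin}
n^{-1/2}S(\tht+t_n/\sqrt n)=n^{-1/2}S(\tht)-Jt_n+\op(1).
\end{equation}
We now use Le Cam's discretization \cite[Section 5.7]{vdV}. Only a bounded number of grid points lie within $L/\sqrt n$ of $\tht$, so \eqref{lin} holds at all of them simultaneously. By Condition 3 it holds at $\tilde\theta$ and at $\tilde\theta+e_j/\sqrt n$. Hence $\hat J=J+\op(1)$, and for every sequence $\theta_n$ as above,
\begin{equation}\label{onestep}
\sqrt n(\hat\theta-\theta_n)=J^{-1}n^{-1/2}S(\theta_n)+\op(1).
\end{equation}

\emph{Step 3: parts (a) and (b).} In case (a), the spectral gap gives
\[
\limsup_n\|\Gn r-\Gn\chi\|_2^2\le\frac{1+\rho}{1-\rho}\,\eps^2 .
\]
So \eqref{lin0} yields $n^{-1/2}S(\tht)=\Gn r+\op(1)$. The function $r$ is orthogonal to functions of $x$, so it is centred under both $P$ and $H$. The expansion in (a) now follows from \eqref{onestep}. The normal limit follows from the independence of the two samples and the central limit theorem for square integrable functions of a reversible, geometrically ergodic chain \cite{RR}.

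In case (b), the likelihood ratio of $(\theta_n,b_n)$ to $(\theta_n,0)$ is a product of $n+m$ independent factors. Each has mean one and is uniformly $1+O(n^{-1/2})$. The product has a bounded second moment, so the laws under $(\theta_n,b_n)$ are contiguous to those under $(\tht,0)$. Thus \eqref{onestep} holds under $(\theta_n,b_n)$. Under these laws, $\Gn\chi\tod\mN(0,\VAR_P\chi+\tau\VAR_H\chi(*,\cdot))$ for bounded $\chi$. This covariance tends to $J$ as $\chi\to r$. By \eqref{approx}, $n^{-1/2}S(\theta_n)\tod\mN(0,J)$, which proves (b).

\emph{Step 4: part (c).} Put $T(*,y)=0$, so that $DT=Ds$. Form $\lfloor n/4\rfloor$ pairs of observations and $\min(\lfloor n/2\rfloor,m)$ pairs consisting of an observation and a draw, all disjoint. Let $\tilde\theta$, before rounding, maximize the sum of $\log(1-\beta_\theta)$ over these pairs. Here $\beta_\theta$ is \eqref{beta} at $\theta$. This is a logistic log-likelihood with regressors $DT$ and known offsets. Each term is concave, with gradient $\beta_\theta DT$ and Hessian $-\beta_\theta(1-\beta_\theta)\,DT\,(DT)^T$.

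At $\tht$ the gradient of each term has mean zero, because $DT$ changes sign under the swap. Its second moment is bounded, by Lemma \ref{structure}(a). Independence, or the spectral gap, shows that the total gradient at $\tht$ is $\Op(\sqrt n)$.

On pairs with $|DT|\le L$, the value of $\beta_\theta(1-\beta_\theta)$ for $|\theta-\tht|\le1$ is at least $e^{-L}$ times its value at $\tht$. Also, by swap symmetry,
\[
\iint_{|DT|\le L}\beta(1-\beta)\,DT\,(DT)^T\,dQ\,dQ=\frac12\int_{|Ds|\le L}Ds\,(Ds)^T\,d\nu .
\]
For large $L$ this matrix is positive definite, by Condition 2 and Lemma \ref{structure}(a). It is continuous in $Q$, because $\nu$ is (see the proof of Lemma \ref{structure}(b)). Pairs of two draws contribute nothing to it. Each other type of pair that has positive mass occurs in our criterion a number of times proportional to $n$. By the law of large numbers there is $c_1>0$ such that, with probability tending to one, the total Hessian is at most $-c_1nI$ on the unit ball around $\tht$. By concavity, $\tilde\theta-\tht=\Op(n^{-1/2})$.
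\end{proof}

\begin{proof}[Proof of Theorem \ref{attain}]
(a) Extend $u$ to $\mZ$ by $u(*,y)=-v(y)/\tau$. For bounded $a$,
\[
\int u\,a(y)\,dQ=\int(p_Y\bar u-hv)\,a\,d\mu=0 .
\]
The extension is also orthogonal to functions of $x$, because $\Ex(u|X)=0$ and $\int v\,dH=\Ex u=0$. So its coordinates lie in $\mL^\perp$, and $\int ur^TdQ=\int us^TdQ=I$. It follows that $J$ is invertible. Expanding $\int(u-J^{-1}r)(u-J^{-1}r)^TdQ\succeq0$ gives \eqref{dual}.

(b) Apply (a) to $u_\star$ and $H_\star$. Then $|v|=c$ holds $H_\star$-a.e., so $\tr J^{-1}\le R$. By Theorem \ref{upper}(b), the risk $\tr J^{-1}$ is attained. For a scheme tuned to $\tht$, Condition 3 is met by rounding $\tht$ itself. Theorem \ref{lower} gives the reverse inequality.

(c) If $c=0$, then \eqref{kkt} gives $u_\star=V^{-1}s$ and so $\Ex(s|Y)=0$. Hence $c>0$ here. We estimate $H_\star$ from $o(n)$ observations and draws, by searching a countable list of candidates.

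\emph{The candidates.} Fix $x_0\in\mX$, $\theta_0\in\Theta$, and countable algebras that generate the $\sigma$-fields of $\mY$ and $\mZ$. Enumerate all pairs $(w_j,\phi_j)$ of the following kind. The function $w_j$ is $f(\cdot|x_0,\theta_0)$ times a positive rational simple function on the first algebra. The function $\phi_j$ is an $\Rl^d$-valued rational simple function on the second, with $|\phi_j|\le1$. Let $H^{(j)}\propto w_j\mu$. With $Q'=P_\theta+\tau\delta_*\otimes H^{(j)}$ and $\chi=\mA_{Q'}\phi_j$, define
\[
B_j(\theta)=\int\chi s_\theta^T\,dQ',\qquad \Sigma_j(\theta)=\int\chi\chi^T\,dQ',\qquad R_j(\theta)=\tr B_j^{-1}\Sigma_jB_j^{-T}.
\]
We put $R_j=\infty$ if $B_j$ is singular. By Lemma \ref{structure}(b), $B_j$ and $\Sigma_j$ are continuous at $\tht$. Furthermore,
\begin{equation}\label{inf}
\inf_jR_j(\tht)\le R .
\end{equation}
To see this, take $H=H_\star$ and choose $\phi$ with $\mA_Q\phi$ close to $r$. Both matrices are then close to $J$, and the trace is close to $\tr J^{-1}=R$. By \eqref{form}, $\mA_Q$ is bounded on $L^2(Q)$, so $\phi$ can be taken rational and simple. Rescaling $\phi$ does not change the trace. Finally, approximate $H_\star$ in total variation by the laws $H^{(j)}$ and use Lemma \ref{structure}(b).

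\emph{The selection.} Use $n_1=\lceil\sqrt n\rceil$ observations and $n_1$ draws from $H^{(1)}$ to compute a consistent estimate $\theta'$, as in Theorem \ref{upper}(c). At $\theta'$ we can generate independent units from $Q'/(1+\tau)$. Toss a coin, and either request $H^{(j)}$ or take a fresh covariate $X_i$ and request a law proportional to $f(\cdot|X_i,\theta')\mu$.

By \eqref{form}, $B_j$ is the integral of $\frac14\beta\,D\phi_j\,(DT)^T$ over two units. The matrix $\Sigma_j$ is the integral of $(\beta D\phi_j)(z,z')\,(\beta D\phi_j)(z,z'')^T$ over three units. These integrands do not involve $\mu$. By Lemma \ref{structure}(a), their second moments are bounded uniformly in $j$ and in $\theta$ near $\tht$. For each $j\le\log n$, estimate both matrices at $\theta'$ from $n_1$ independent triples. By Chebyshev's inequality, all the errors are below $n^{-1/5}$ with probability tending to one.

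Among the indices with $\|\hat B_j^{-1}\|\le\log n$, let $\hat\jmath$ minimize the plug-in estimate of $R_j(\theta')$. If there is no such index, let $\hat\jmath=1$. On these indices the plug-in errors tend to zero uniformly. Together with \eqref{inf} and continuity, this gives
\begin{equation}\label{sel}
R_{\hat\jmath}(\theta')\le R+\op(1).
\end{equation}
We have used $O(\sqrt n\log n)$ observations and draws.

\emph{Nearly optimal candidates are close to $H_\star$.} Suppose that $\theta_n\to\tht$ and $R_{j_n}(\theta_n)\le R+o(1)$, for nonrandom sequences. Let $Q_n$ and $h_n$ be the corresponding measure and instrumental density. Put $u_n=B_{j_n}^{-1}\mA_{Q_n}\phi_{j_n}$. With $\Lambda$, $a$, $k$ from \eqref{kkt} and $k(*)=0$, put $\zeta_n=\Lambda^Ts_{\theta_n}+a-k$.

The function $u_n$ is orthogonal to bounded additive functions, and $\int u_ns_{\theta_n}^TdQ_n=I$. So $\int u_n^T\zeta_n\,dQ_n=\tr\Lambda=R$. In addition,
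\[
\|u_n\|_{Q_n}^2\le R+o(1),\qquad \|\zeta_n\|_{Q_n}^2=\Ex|u_\star|^2+\tau\int|a|^2h_n\,d\mu+o(1).
\]
By \eqref{saddle}, these relations imply
\[
\|u_n-\zeta_n\|_{Q_n}^2+\tau\int\Big(\frac{c^2}{\tau^2}-|a|^2\Big)h_n\,d\mu\le o(1).
\]
Both terms are nonnegative, so both tend to zero. Orthogonality of $u_n$ to functions of $y$ means that
\[
\int u_n(x,y)\,p(y|x,\theta_n)\,\gamma(dx)+\tau h_n(y)\,u_n(*,y)=0\qquad\mu\text{-a.e.}
\]
Replacing $u_n$ by $\zeta_n$ changes the left side by $o(1)$ in $L^1(\mu)$. Therefore $\tau h_na\to-p_Y\bar u_\star$, and so $\tau h_n|a|\to ch_\star$, in $L^1(\mu)$. The vanishing of the second term gives $\int(c-\tau|a|)h_n\,d\mu\to0$. Hence $h_n\to h_\star$ in $L^1(\mu)$.

\emph{Conclusion.} By \eqref{sel} and the subsequence principle, $H^{(\hat\jmath)}\to H_\star$ in total variation, in probability. This remains true under any sequence in $\mathcal B_n(M)$. Indeed, the selection uses $o(n)$ observations and draws, and the conditional law of each changes by $O(1/n)$ in squared Hellinger distance. Now request $H^{(\hat\jmath)}$ for all remaining draws. Apply the swap estimator to these draws and the remaining observations, with the starting value of Theorem \ref{upper}(c). Conditionally on the selection, Theorem \ref{upper}(b) applies along subsequences and gives $\Risk=\tr J^{-1}=R$.
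\end{proof}

\begin{proof}[Proof of Lemma \ref{structure}]
(a) The density of $\nu$ with respect to $\lambda\otimes\lambda$ is
\[
G(z,z')=\frac{AB}{A+B},\qquad A=F(z)F(z'),\quad B=F(\bar z)F(\bar z').
\]
So $\nu$ is invariant under $(z,z')\mapsto(z',z)$ and under the swap $(z,z')\mapsto(\bar z,\bar z')$. The four points $z,z',\bar z,\bar z'$ therefore have the same marginal under $\nu$, and it is at most $Q(\mZ)\,Q$. This gives the bound on $D$. The function $D\phi$ is unchanged by the first symmetry and changes sign under the second. Averaging $\int\psi(z)D\phi\,d\nu$ over both symmetries gives \eqref{form}.

Clearly $D$ vanishes on $\mL$. Conversely, let $D\psi=0$ $\nu$-a.e. We have $G>0$ on $(\mX\times\mY)^2$. By Fubini's theorem there is a point $(x_0,y_0)$ such that
\[
\psi(x,y)=\psi(x,y_0)+\psi(x_0,y)-\psi(x_0,y_0)=:k(x)+a(y)
\]
for $\gamma\otimes\mu$-almost all $(x,y)$. Next take $z=(x,y)$ and $z'=(*,y')$ with $F(*,y)F(*,y')>0$. Then $G>0$, so $\psi(*,y)-a(y)=\psi(*,y')-a(y')$ for almost all such $y,y'$. Thus $\psi=k+a$ holds $Q$-a.e.\ on $\mZ$, for a suitable constant $k(*)$.

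The functions $k$ and $a$ need not be integrable. Let $k_L$ and $a_L$ be their versions clipped to $[-L,L]$. Clipping is odd and $1$-Lipschitz, so $|k_L+a_L|\le|k+a|$. By dominated convergence, $k_L+a_L\to\psi$ in $L^2(Q)$. Hence $\psi\in\mL$.

By \eqref{form}, every $\mA_Q\phi$ lies in $\mL^\perp$. Suppose that $\psi$ is orthogonal to all of them. Letting bounded $\phi$ tend to $\psi$ in \eqref{form} gives $D\psi=0$, so $\psi\in\mL$. This proves density.

(b) The function $AB/(A+B)$ is $1$-Lipschitz in each argument, and the swap preserves $\lambda\otimes\lambda$. So $F_n\to F$ in $L^1(\lambda)$ implies $G_n\to G$ in $L^1(\lambda\otimes\lambda)$. Since
\[
F(z)\,\mA_Q\phi(z)=\int G(z,z')D\phi(z,z')\,\lambda(dz'),
\]
we get $F_n\mA_{Q_n}\phi\to F\mA_Q\phi$ in $L^1(\lambda)$. The functions $\mA_{Q_n}\phi$ and $\mA_Q\phi$ are uniformly bounded. Hence their difference tends to zero in $L^1(Q_n)$, and then in $L^2(Q_n)$.
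\end{proof}

\begin{proof}[Proof of Lemma \ref{chain}]
Put $N=n+m$. Let $Q_n$ be the sum of the laws of the $N$ independent units, divided by $n$. This measure is admissible and converges to $Q$ in total variation. Its density satisfies $s_{\theta_n}\sqrt{F_n}\to s\sqrt F$ in $L^2(\lambda)$.

Given the covariates, the responses have a joint density proportional to $\prod_iF_n(Z_i^0)$. The rule \eqref{beta} satisfies detailed balance for this density. So the swap chain is stationary from its first step. Let $\bar{\mathbb G}_n\psi$ be the average of the statistic $\Gn\psi$ over the configurations $l=0,\dots,Kn-1$. Stationarity and independence of the units give
\begin{equation}\label{contr}
\|\bar{\mathbb G}_n\psi\|_2\le\|\Gn\psi\|_2\le\|\psi\|_{Q_n}.
\end{equation}
Swaps preserve the sum of an additive function over the units. Hence, for every bounded additive $\alpha$,
\begin{equation}\label{repr}
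n^{-1/2}S(\theta_n)=(\Gn-\bar{\mathbb G}_n)(s_{\theta_n}-\alpha).
\end{equation}
In particular, $S(\theta_n)$ has mean zero.

The main step is to show that, for every bounded $\phi$,
\begin{equation}\label{drift}
\|\bar{\mathbb G}_n\mA_{Q_n}\phi\|_2=O(K^{-1/2}+n^{-1/2}).
\end{equation}
Put $\omega=\beta D\phi$. This is a bounded symmetric kernel. Define
\[
\Phi^l=\sum_i\phi(Z_i^l),\qquad U^l=\sum_{i<j}\omega(Z_i^l,Z_j^l).
\]
The conditional mean of $\Phi^l-\Phi^{l+1}$ given the past is $\binom N2^{-1}U^l$, and these increments are bounded. So $\binom N2^{-1}\sum_{l<Kn}U^l$ differs from $\Phi^0-\Phi^{Kn}$ by a martingale of norm $O(\sqrt{Kn})$. By stationarity, $\|\Phi^0-\Phi^{Kn}\|_2=O(\sqrt n)$. Since $N=O(n)$, it follows that
\begin{equation}\label{Uavg}
\Big\|\frac1{Kn}\sum_{l<Kn}n^{-3/2}U^l\Big\|_2=O(K^{-1/2}).
\end{equation}

We now linearize $U^0$. The kernel $\omega$ has mean zero at two independent units of any types, because the weighted law of the pair is invariant under the swap and $D\phi$ changes sign. The linear part of the Hoeffding decomposition of $U^0$ is
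\[
\sum_i\big[n\,\mA_{Q_n}\phi(Z_i^0)-\omega_i(Z_i^0)\big],
\]
where $\omega_i(z)$ is the mean of $\omega(z,Z_i^0)$. All the summands $\mA_{Q_n}\phi(Z_i^0)$ and $\omega_i(Z_i^0)$ are bounded and centred. The rest of $U^0$ is a sum of $\binom N2$ bounded orthogonal terms. Therefore
\[
\|n^{-3/2}U^0-\Gn\mA_{Q_n}\phi\|_2=O(n^{-1/2}).
\]
By stationarity the same bound holds for every configuration $l$. With \eqref{Uavg}, this proves \eqref{drift}.

Finally, fix $\eps>0$. By Lemma \ref{structure}(a), there are a bounded additive $\alpha$ and a bounded $\phi$, both with values in $\Rl^d$, such that
\[
\|s-r-\alpha\|_Q\le\eps,\qquad\|r-\mA_Q\phi\|_Q\le\eps .
\]
Put $\Delta_n=s_{\theta_n}-\alpha-\mA_{Q_n}\phi$. Lemma \ref{structure}(b) and the convergence of $s_{\theta_n}\sqrt{F_n}$ give $\limsup\|\Delta_n\|_{Q_n}\le2\eps$. By \eqref{repr},
\[
n^{-1/2}S(\theta_n)-\Gn\chi=\Gn(\mA_{Q_n}\phi-\chi)-\bar{\mathbb G}_n\mA_{Q_n}\phi+(\Gn-\bar{\mathbb G}_n)\Delta_n .
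\]
By \eqref{contr} and \eqref{drift}, the upper limit of the norm of the right side is at most $\|r-\chi\|_Q+5\eps$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
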